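\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{\large\bfseries EXACT CONTROLLABILITY OF THE NONLINEAR CAHN--HILLIARD SYSTEM AT FINITELY MANY POINTS BY POINT SOURCES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the nonlinear Cahn--Hilliard system in a smooth bounded domain of dimension two or three, driven by Dirac masses at fixed locations, and ask that the solution take prescribed values at $k$ given points at time $T$. For potentials that behave like a superquadratic power at infinity, the double well included, every target is reached exactly, in any time and from any initial state of finite energy, in two situations. First, for arbitrary distinct observation points, $k$ sources of constant intensity suffice for almost every choice of their locations, and fewer constant sources do not. Second, a single source at an arbitrary location, emitting $k$ rectangular pulses, suffices for all configurations of observation points in an open set of full measure. Symmetric configurations show that some restriction is necessary here. In both cases the control is bounded polynomially in the target and in $1/T$. The proofs use the porous medium equation, which governs large amplitudes. For potentials whose derivative grows at most linearly, we obtain exact controllability at arbitrary distinct points with finitely many suitably placed sources in any open set.
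\end{abstract}

\setcounter{section}{1}
\section*{Introduction}

Fix a bounded connected open set $\Omega\subset\R^d$, $d\in\{2,3\}$, with smooth boundary, and write $Q=\Omega\times(0,T)$. The controlled Cahn--Hilliard system reads
\begin{equation}\label{CH}
\begin{aligned}
\varphi'+\Delta^2\varphi-\Delta F'(\varphi)&=U &&\text{in } Q,\\
\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\Delta\varphi&=0 &&\text{on }\partial\Omega\times(0,T),\\
\varphi(0)&=\varphi_0 &&\text{in }\Omega .
\end{aligned}
\end{equation}
The unknown $\varphi$ is the order parameter, and the main example of a potential is the double well $F(s)=(1-s^2)^2/2$. Given distinct points $x_1,\dots,x_k\in\Omega$ and $\omega\in\R^k$, we want to achieve
\begin{equation}\label{goal}
\varphi(x_i,T)=\omega_i,\qquad 1\le i\le k,
\end{equation}
by a control of the form
\begin{equation}\label{dirac}
U=\sum_{j=1}^mU_j(t)\,\delta_{y_j},\qquad y_j\in\Omega\setminus\{x_1,\dots,x_k\}.
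\end{equation}

This question comes from the work of Dharmatti and Greeshma K \cite{DK}. For $d=2$, their main theorem gives \eqref{goal} up to an arbitrarily small error, with an $L^2$ control distributed over an open set, provided $F'$ grows at most linearly. The double well is thus excluded. They consider controls of the form \eqref{dirac} only for the linearised system.

The method of \cite{DK} goes back to Fabre, Puel and Zuazua \cite{FPZ}. D\'iaz and Ramos \cite{DR} applied it to higher order equations of Cahn--Hilliard type, and showed by an example that approximate controllability can fail in that class when the nonlinearity is superlinear. For heat equations with a Lipschitz nonlinearity, Zuazua \cite{Zu} showed that finitely many constraints can be met exactly. Khapalov \cite{Kh} treated semilinear heat equations in one dimension with controls that act on a subinterval and depend on time only.

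Null controllability results for semilinear fourth order equations are proved in \cite{Ka}, and a local result for the one-dimensional Cahn--Hilliard equation is proved in \cite{Gu}. The closest global result for the double well that we know of is due to Hern\'andez-Santamar\'ia, Majumdar and de Teresa \cite{HMT}. They prove small-time approximate and null controllability on the torus. The global part of their argument uses finitely many Fourier modes, hence a control acting on the whole domain. We are not aware of an earlier global result for the nonlinear system \eqref{CH} with fixed point sources.

We prove three results. In the first two, $F''(s)$ is asymptotic to a positive multiple of $|s|^{p-1}$ for some $p>1$. The time, the target and the initial state of finite energy are arbitrary.
\begin{enumerate}[label=\roman*)]
\item For all distinct $x_1,\dots,x_k$ and almost all $y_1,\dots,y_k$, condition \eqref{goal} can be achieved with intensities $U_1,\dots,U_k$ that do not depend on time (Theorem \ref{thm:constant}). The sources can therefore be placed in any open set. Fewer constant sources never suffice.
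\item \emph{One} source suffices, whatever $k$ and wherever the source is placed, provided that a certain front issued from it reaches $x_1,\dots,x_k$ at different times (Theorem \ref{thm:single}). This holds on an open set of configurations of full measure. For a source at the centre of a ball the condition is also necessary (Corollary \ref{cor:single}).
\item If $F'$ is continuous and grows at most linearly, as in \cite{DK}, then \eqref{goal} can be achieved for all distinct $x_i$ by finitely many suitably chosen sources in any open set (Theorem \ref{thm:linear}).
\end{enumerate}
The second is the main result. In i) and ii) the cost is polynomial. For the double well, for instance, the single intensity satisfies
\[
\|U_1\|_{L^1(0,T)}\le C\big(1+|\omega|+\|\varphi_0\|_{H^1(\Omega)'}+T^{-1/2}\big).
\]

The superlinear term is what makes i) and ii) work. At large amplitudes and on short time scales, \eqref{CH} is close to the porous medium equation. Limits of this kind were studied by Colli and Fukao \cite{CoF}, and large amplitudes were used to control the one-dimensional porous medium equation by Coron, D\'iaz, Drici and Mingazzini \cite{CDDM}. The limit equation has finite speed of propagation. We send a first pulse that reaches the farthest observation point, then a much stronger and shorter pulse that reaches all but that point, and so on. The $i$-th pulse then decides the sign of $\varphi(x_i,T)$. A degree argument turns this into exact controllability, in the spirit of the results of Agrachev and Sarychev \cite{AS} on finite-dimensional projections. Three difficulties have to be overcome.
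\begin{itemize}
\item The convergence to the porous medium equation holds in integral norms, whereas \eqref{goal} concerns point values, and \eqref{CH} has no maximum principle.
\item A pulse must have a negligible effect beyond its front, even in comparison with the much weaker pulses that preceded it.
\item The front is not explicit once it meets $\partial\Omega$, and we need to know that it separates almost all pairs of points.
\end{itemize}

Section 2 contains the wellposedness theory, the estimates at large amplitude and the result on constant sources. Section 3 treats a single source, and Section 4 treats linear growth.

\medskip\noindent\textbf{Preliminaries:}
We set $H=L^2(\Omega)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$, $V=H^1(\Omega)$ and $H^2_N=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\}$. The norm of $L^r(\Omega)$ is $\|\cdot\|_r$. As $d\le3$, the space $\mathcal M(\Omega)$ of finite signed measures embeds in $(H^2_N)'$. A \emph{step control} is an $\mathcal M(\Omega)$-valued function that is constant on each interval of a finite partition of $(0,T)$.

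For $v\in (H^2_N)'$, let $\bar v=|\Omega|^{-1}\langle v,1\rangle$, and let $\N v$ be the solution with zero mean of the Neumann problem $-\Delta\N v=v-\bar v$. The operator $\N$ is bounded from $(H^2_N)'$ to $H$ and from $V'$ to $V$. We put
\[
\|v\|_{-1}=\|\nabla\N v\|,\qquad \|v\|_*^2=\|v\|_{-1}^2+\bar v^{\,2}.
\]
Then $\|\cdot\|_*$ is an equivalent norm on $V'$, and $\|v-\bar v\|^2\le\|v\|_{-1}\|\nabla v\|$ for $v\in V$. The Green function $G(\cdot,y)=G_y=\N\delta_y\in H$ is symmetric. Off the diagonal it is continuous and real analytic in each variable, and $G(x,y)\to+\infty$ as $y\to x\in\Omega$.

The semigroups $e^{t\Delta}$ and $e^{-t\Delta^2}$ refer to the Neumann Laplacian. The space $X=D((I-\Delta)^{7/8})\subset H^{7/4}(\Omega)$ embeds compactly in $C(\bar\Omega)$, and the spectral theorem gives
\begin{equation}\label{smooth}
\|e^{-t\Delta^2}\|_{(H^2_N)'\to X}+\|e^{-t\Delta^2}\|_{X'\to H^2_N}\le Ct^{-15/16},\qquad 0<t\le T.
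\end{equation}
We use the Poincar\'e--Miranda theorem in this form: if $\Phi:[-1,1]^k\to\R^k$ is continuous and $\xi_i\Phi_i(\xi)\ge\kappa>0$ whenever $|\xi_i|=1$, then the range of $\Phi$ contains $[-\kappa,\kappa]^k$. Throughout, $f=F'$.

\section{Exact controllability problem with constant pointwise controls}

\textbf{Problem statement:} Given distinct $x_1,\dots,x_k\in\Omega$, we look for locations $y_1,\dots,y_k$ such that, for all $T$, $\varphi_0$ and $\omega$, condition \eqref{goal} holds for some control \eqref{dirac} with constant intensities. In this section and the next we assume:
\begin{enumerate}[leftmargin=3em]
\item[\textbf{[H1]}] $F\in C^2(\R)$, and there are $a>0$ and $p>1$ such that $F''(w)/|w|^{p-1}\to ap$ as $|w|\to\infty$.
\end{enumerate}
Every polynomial of even degree at least four with positive leading coefficient satisfies [H1]. For the double well, $p=3$ and $a=2$. We write $\beta(w)=|w|^{p-1}w$ and $p^*=(p+1)/p<2$. By [H1], there is $\theta\ge0$ with
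\begin{equation}\label{fbounds}
a|w|^{p-1}-\theta\le f'(w)\le C(1+|w|^{p-1}),\qquad w\in\R .
\end{equation}

\subsection{Wellposedness of the system}

\begin{definition}
Let $\varphi_0\in V\cap L^{p+1}(\Omega)$ and let $U$ be a step control. A solution of \eqref{CH} is a function
\[
\varphi\in L^\infty(0,T;V\cap L^{p+1}(\Omega))\cap L^2(0,T;H^2_N)\cap H^1(0,T;V')
\]
such that $f(\varphi)\in L^2(Q)$, $\varphi(0)=\varphi_0$ and, for almost every $t$,
\begin{equation}\label{weak}
\bar\varphi'=\bar U,\qquad \N\varphi'-\Delta\varphi+f(\varphi)-\overline{f(\varphi)}=\N U .
\end{equation}
\end{definition}

This is \eqref{CH} after an application of $\N$. All data $\varphi_0\in H^2(\Omega)$ are allowed.

\begin{theorem}[Existence and continuity]\label{thm:wp}
Under \textup{[H1]}, there is a unique solution. If $U$ is constant on $(t_0,t_1)$, then $\varphi$ is continuous on $\bar\Omega\times(t_0,t_1]$. On any finite-dimensional space of step controls, the map $U\mapsto\varphi(T)\in C(\bar\Omega)$ is locally Lipschitz.
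\end{theorem}

\begin{proof}
For existence, it is enough to consider an interval on which $U$ is constant. Use the Galerkin scheme built on the Neumann eigenfunctions, with initial data converging to $\varphi_0$ in $V\cap L^{p+1}(\Omega)$. Testing \eqref{weak} with $\varphi'$ and with $-\Delta\varphi$ gives
\begin{gather}
\frac{d}{dt}\Big(\frac12\|\nabla\varphi\|^2+\int_\Omega F(\varphi)-(\N U,\varphi)\Big)+\|\varphi'\|_{-1}^2=\bar U\int_\Omega f(\varphi),\label{energy}\\
\|\Delta\varphi\|\le C\big(\|\nabla\varphi\|+\|\N U\|+\|\varphi'\|_{-1}\big).\label{H2}
\end{gather}
We have $F(w)\ge c|w|^{p+1}-C$, $|f(w)|\le C(1+|w|^p)$ and $\N U\in H$. Gronwall's lemma therefore bounds the approximations in the spaces of the definition. A subsequence converges almost everywhere, and the nonlinear terms converge weakly in $L^{p^*}(Q)$. The limit satisfies \eqref{weak}, which in turn gives $f(\varphi)\in L^2(Q)$. Inequality \eqref{H2} holds for the solution itself at almost every time, because $H^2_N\subset L^\infty(\Omega)$.

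Let $e=\varphi-\tilde\varphi$ be the difference of two solutions, with controls $U$ and $\tilde U$. By \eqref{fbounds}, $f(\varphi)-f(\tilde\varphi)=(\alpha-\theta)e$, where $\alpha\ge0$ is bounded in $L^\infty(0,T;L^1(\Omega))$. Test the difference of the equations with $e-\bar e$ and use $e(e-\bar e)\ge-\bar e^2/4$:
\[
\frac12\frac{d}{dt}\|e\|_{-1}^2+\|\nabla e\|^2\le C\bar e^2+\theta\|e-\bar e\|^2+\|\N(U-\tilde U)\|\,\|e-\bar e\|.
\]
Since $\|e-\bar e\|^2\le\|e\|_{-1}\|\nabla e\|$, it follows that
\begin{equation}\label{dep}
\frac{d}{dt}\|e\|_*^2\le C\big(\|e\|_*^2+\|U-\tilde U\|_{\mathcal M(\Omega)}^2\big).
\end{equation}
This proves uniqueness.

If $U$ is constant on $(t_0,t_1)$, then \eqref{dep} gives $\|\varphi(t+h)-\varphi(t)\|_*\le C\|\varphi(s+h)-\varphi(s)\|_*$ for $t_0<s<t<t_1-h$. Averaging the square over $s$, we get $\|\varphi'(t)\|_*^2\le C/(t-t_0)$. By \eqref{H2}, $\|\varphi(t)\|_{H^2}\le C(t-t_0)^{-1/2}$. Together with $\varphi\in C([0,T];V')$, this proves continuity.

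Finally, let $U,\tilde U$ lie in a bounded subset of a finite-dimensional space of step controls. There is $t_2<T$ such that the solutions are uniformly bounded on $\bar\Omega\times[t_2,T]$. By Duhamel's formula and \eqref{smooth},
\[
\|e(t)\|_\infty\le C(t-t_2)^{-\frac{15}{16}}\|e(t_2)\|_*+C\int_{t_2}^t(t-s)^{-\frac{15}{16}}\big(\|e(s)\|_\infty+\|U-\tilde U\|_{\mathcal M(\Omega)}\big)ds .
\]
The singular Gronwall lemma and \eqref{dep} give the Lipschitz bound.
\end{proof}

\subsection{The rescaled problem}

For $\lambda\ne0$ and $t_0\ge0$, set
\begin{equation}\label{scale}
\eps=\eps_\lambda=\frac1{a|\lambda|^{p-1}},\qquad u(x,s)=\frac{\varphi(x,t_0+\eps s)}{\lambda},\qquad
\hat U(s)=\frac{\eps}{\lambda}U(t_0+\eps s),\qquad f_\lambda(w)=\frac{\eps}{\lambda}f(\lambda w).
\end{equation}
We always take $|\lambda|$ so large that $\eps\le1$. The system becomes
\begin{equation}\label{scaled}
u'+\eps\Delta^2u-\Delta f_\lambda(u)=\hat U .
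\end{equation}
By [H1] and \eqref{fbounds}, there are numbers $\eta_\lambda$, tending to $0$ as $|\lambda|\to\infty$, such that
\begin{gather}
|w|^{p-1}-\theta\eps\le f_\lambda'(w)\le C(1+|w|^{p-1}),\label{fl1}\\
|f_\lambda'(w)-\beta'(w)|\le\eta_\lambda(1+|w|^{p-1}),\qquad |f_\lambda(w)-\beta(w)|\le\eta_\lambda(1+|w|^p).\label{fl2}
\end{gather}
The formal limit of \eqref{scaled} is the Neumann problem for the porous medium equation
\begin{equation}\label{pme}
z'-\Delta\beta(z)=\hat U .
\end{equation}
For $z\in L^\infty(0,S;L^{p+1}(\Omega))\cap H^1(0,S;V')$, define the residual
\[
\mathcal R(z)=\N z'+\beta(z)-\overline{\beta(z)}-\N\hat U .
\]
We call such a $z$ a solution of \eqref{pme} if $\mathcal R(z)=0$ and $\bar z'$ equals the mean of $\hat U$.

\begin{lemma}[Stability]\label{lem:stab}
There are $c,C,\lambda_0>0$, depending only on $F$ and $\Omega$, with the following property. Let $u$ solve \eqref{scaled} with $\lambda\ge\lambda_0$, let $z\in L^\infty(0,S;V\cap L^{p+1}(\Omega))\cap H^1(0,S;V')$, and put $e=u-z$. Then, for almost every $s$,
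\begin{equation}\label{stab}
\frac{d}{ds}\|e\|_{-1}^2+c\|e\|_{p+1}^{p+1}\le C\Big(\bar e^2\|z\|_{p+1}^{p-1}+|\bar e|^{p+1}+\|\mathcal R(z)\|_{p^*}^{p^*}+\eps\|\nabla z\|^2+\eta_\lambda\big(1+\|z\|_{p+1}^{p+1}\big)\Big).
\end{equation}
If $u$ solves \eqref{pme} instead, then \eqref{stab} holds without the last two terms, and $z$ need not take values in $V$.
\end{lemma}

\begin{proof}
The function $\N e'-\eps\Delta u+f_\lambda(u)-\beta(z)+\mathcal R(z)$ does not depend on $x$. Testing it with $e-\bar e$ gives
\[
\frac12\frac{d}{ds}\|e\|_{-1}^2+\eps(\nabla u,\nabla e)+\int_\Omega(\beta(u)-\beta(z))(e-\bar e)=\int_\Omega\big(\beta(u)-f_\lambda(u)-\mathcal R(z)\big)(e-\bar e).
\]
We have $(\nabla u,\nabla e)\ge-\frac14\|\nabla z\|^2$. Also $\beta(u)-\beta(z)=\alpha e$, with $\alpha$ comparable to $(|z|+|e|)^{p-1}$. Distinguishing the cases $|e|\ge2|\bar e|$ and $|e|<2|\bar e|$, we find
\[
\alpha e(e-\bar e)\ge c|e|^{p+1}-C\big(|z|^{p-1}\bar e^2+|\bar e|^{p+1}\big).
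\]
By \eqref{fl2}, the right-hand side of the identity is at most
\[
C\eta_\lambda\big(1+\|z\|_{p+1}^{p+1}+\|e\|_{p+1}^{p+1}\big)+2\|\mathcal R(z)\|_{p^*}\|e\|_{p+1}.
\]
Young's inequality gives \eqref{stab} once $\eta_\lambda$ is small. For \eqref{pme}, the computation is the same with $\eps=\eta_\lambda=0$.
\end{proof}

Take $z=0$, $U=0$ and $\lambda=\lambda_0$. As $\|e\|_{-1}\le C\|e\|_{p+1}$, the function $Y=\|u\|_{-1}^2$ satisfies $Y'+cY^{(p+1)/2}\le C(1+|\bar u|^{p+1})$, and $\bar u$ is constant. Hence uncontrolled solutions obey
\begin{equation}\label{free}
\sup_{t\ge0}\|\varphi(t)\|_*\le C(1+\|\varphi_0\|_*).
\end{equation}

\subsection{Pointwise estimates}

To pass from \eqref{stab} to point values, we need a local regularity estimate that is uniform in $\lambda$. We obtain it by the blow-up argument of partial regularity theory, in the form that Avellaneda and Lin \cite{AL} used for problems with a small parameter. The equation is of second order at large scales and of fourth order at small scales, so we work with a family containing both regimes.

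Let $Q_1=B_1\times(-1,0)$ and $Q'=B_{1/2}\times(-\frac12,0)$. We call $(v,\lambda,\sigma,\rho)$ \emph{admissible} if
\[
\sigma,\rho>0,\qquad\max(\sigma,\rho)=1,\qquad\eps_\lambda\rho\le\sigma,
\]
and $v\in L^2(-1,0;H^2(B_1))\cap H^1(-1,0;H^{-1}(B_1))\cap L^{p+1}(Q_1)$, with $f_\lambda(v)\in L^2(Q_1)$, solves
\begin{equation}\label{local}
v'+\sigma\Delta^2v-\rho\Delta f_\lambda(v)=0\quad\text{in }Q_1 .
\end{equation}
For $m\in\R$, put
\[
\mathcal E_\rho(v,m)=\int_{Q_1}\big(|v-m|^2+\rho|v-m|^{p+1}\big).
\]
The constants in the next two lemmas depend only on $F$ and $d$.

\begin{lemma}\label{lem:cacc}
Let $(v,\lambda,\sigma,\rho)$ be admissible and let $m\in[\frac12,\frac32]$. Put $h=v-m$, $K=|v|^{(p-1)/2}v-m^{(p+1)/2}$ and $E=\mathcal E_\rho(v,m)$. Then
\begin{gather}
\sup_{-1/2<t<0}\int_{B_{1/2}}h^2+\int_{Q'}\big(\sigma|\nabla h|^2+\rho|\nabla K|^2\big)\le CE,\label{cacc}\\
\int_{Q'}\big(|h|^{10/3}+\rho|h|^{p+7/3}\big)\le CE^{5/3}.\label{higher}
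\end{gather}
\end{lemma}

\begin{proof}
Let $0\le\zeta\le1$ be smooth, equal to $1$ on $Q'$ and compactly supported in $B_1\times(-1,0]$. Test \eqref{local} with $\zeta^4h$, and put $\Psi(h)=\int_0^hf_\lambda'(m+w)w\,dw$. With integrals over $B_1$, we get
\[
\frac12\frac d{dt}\int\zeta^4h^2+\sigma\int\Delta h\,\Delta(\zeta^4h)+\rho\int\zeta^4f_\lambda'(v)|\nabla h|^2=\frac12\int(\zeta^4)'h^2+\rho\int\Psi(h)\Delta\zeta^4 .
\]
By \eqref{fl1} and $\eps_\lambda\rho\le\sigma$,
\[
|\Psi(h)|\le C(h^2+|h|^{p+1}),\qquad \rho f_\lambda'(v)|\nabla h|^2\ge c\rho|\nabla K|^2-\theta\sigma|\nabla h|^2 .
\]
Moreover, for every $\delta>0$,
\begin{gather*}
\int\Delta h\,\Delta(\zeta^4h)\ge\frac12\int\zeta^4|\Delta h|^2-C\int\big(\zeta^2|\nabla h|^2+h^2\big),\\
\int\zeta^2|\nabla h|^2=-\int\zeta^2h\Delta h+\frac12\int h^2\Delta\zeta^2\le\delta\int\zeta^4|\Delta h|^2+C_\delta\int h^2 .
\end{gather*}
Choosing $\delta$ small and integrating in time, we obtain \eqref{cacc}.

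The function $K^2$ is comparable to $h^2+|h|^{p+1}$. By H\"older's inequality, the embedding $H^1\subset L^6$ and \eqref{cacc},
\[
\int_{Q'}(\sigma h^2+\rho K^2)|h|^{4/3}\le\int_{-1/2}^0\big(\sigma\|h\|_{L^6(B_{1/2})}^2+\rho\|K\|_{L^6(B_{1/2})}^2\big)\|h\|_{L^2(B_{1/2})}^{4/3}\,dt\le CE^{5/3}.
\]
Since $\max(\sigma,\rho)=1$, this gives \eqref{higher}.
\end{proof}

Given $\vartheta\in(0,\frac14]$, let $\gamma=1/\max(\sigma\vartheta^{-4},\rho\vartheta^{-2})$, so that $\vartheta^4\le\gamma\le\vartheta^2$. Define
\[
v^+(x,t)=v(\vartheta x,\gamma t),\qquad\sigma^+=\gamma\vartheta^{-4}\sigma,\qquad\rho^+=\gamma\vartheta^{-2}\rho\le\rho .
\]
If $(v,\lambda,\sigma,\rho)$ is admissible, then so is $(v^+,\lambda,\sigma^+,\rho^+)$.

\begin{lemma}\label{lem:decay}
There are $\vartheta\in(0,\frac14]$ and $C_1,\delta_1,\lambda_1>0$ with the following property. Suppose that $(v,\lambda,\sigma,\rho)$ is admissible, $|\lambda|\ge\lambda_1$, $m\in[\frac12,\frac32]$ and $E=\mathcal E_\rho(v,m)\le\delta_1$. Then there is $m^+\in\R$ with
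\[
|m^+-m|\le C_1E^{1/2},\qquad\mathcal E_{\rho^+}(v^+,m^+)\le E/4 .
\]
\end{lemma}

\begin{proof}
Consider first a distributional solution $w$, with $\|w\|_{L^2(Q_1)}\le1$, of
\begin{equation}\label{lin}
w'+\sigma\Delta^2w-\rho\beta'(m)\Delta w=0,\qquad\sigma,\rho\ge0,\quad\max(\sigma,\rho)=1,\quad m\in[\tfrac12,\tfrac32].
\end{equation}
Mollify $w$ in $x$ and apply the computation leading to \eqref{cacc} to its successive space derivatives, on decreasing cylinders. This bounds all space derivatives uniformly in time, and the equation then bounds $w'$. Thus $|w|+|\nabla w|+|w'|\le C_1$ on $B_{1/4}\times(-\frac14,0]$, with $C_1$ independent of $\sigma,\rho,m$. Fix $\vartheta$ such that $|Q_1|(2C_1\vartheta)^2\le\frac18$.

Suppose that the lemma fails with these $C_1$ and $\vartheta$. Then there are admissible $(v_n,\lambda_n,\sigma_n,\rho_n)$ and numbers $m_n$ violating the conclusion, with $|\lambda_n|\to\infty$ and $0<E_n\to0$. We may assume that $(m_n,\sigma_n,\rho_n)\to(m,\sigma,\rho)$. Put $h_n=v_n-m_n$ and $w_n=E_n^{-1/2}h_n$. We may also assume that $w_n\rightharpoonup w$ in $L^2(Q_1)$. We have
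\[
w_n'+\sigma_n\Delta^2w_n-\rho_n\beta'(m)\Delta w_n=\Delta\big(\rho_nE_n^{-1/2}R_n\big),\qquad R_n=f_{\lambda_n}(v_n)-f_{\lambda_n}(m_n)-\beta'(m)h_n .
\]
By \eqref{fl1} and \eqref{fl2}, for each $\delta>0$ and all large $n$ we have $|R_n|\le\delta|h_n|+C_\delta|h_n|^{p+1}$. Hence
\[
\|\rho_nE_n^{-1/2}R_n\|_{L^1(Q_1)}\le C\delta+C_\delta E_n^{1/2},
\]
so this term tends to zero and $w$ solves \eqref{lin}.

We claim that $w_n\to w$ strongly in $L^2(Q')$. The derivatives $w_n'$ are bounded in $L^1(-\frac12,0;H^{-4}(B_{1/2}))$. By the Aubin--Lions--Simon lemma \cite{Si}, $w_n\to w$ in $L^2(-\frac12,0;H^{-4}(B_{1/2}))$. Let
\[
\tilde w_n=E_n^{-1/2}\max\big(-\tfrac14,\min(h_n,\tfrac14)\big).
\]
Where $|h_n|<\frac14$ we have $v_n\ge\frac14$, hence $|\nabla h_n|\le C|\nabla K_n|$. By \eqref{cacc}, $\tilde w_n$ is therefore bounded in $L^2(-\frac12,0;H^1(B_{1/2}))$. By \eqref{higher}, $\|w_n-\tilde w_n\|_{L^2(Q')}^2\le CE_n^{2/3}$. The claim follows from Ehrling's inequality $\|\cdot\|_{L^2}\le\delta\|\cdot\|_{H^1}+C_\delta\|\cdot\|_{H^{-4}}$, applied to $\tilde w_n-\tilde w_l$.

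Now put $m_n^+=m_n+E_n^{1/2}w(0,0)$. Since $\vartheta^4\le\gamma_n\le\vartheta$, the claim gives
\[
\limsup_{n\to\infty}E_n^{-1}\int_{Q_1}|v_n^+-m_n^+|^2\le|Q_1|(2C_1\vartheta)^2\le\frac18 .
\]
For every $\delta>0$ we have $|h|^{p+1}\le\delta^{p-1}h^2+\delta^{-4/3}|h|^{p+7/3}$. With \eqref{higher}, this gives
\[
\rho_n^+\int_{Q_1}|v_n^+-m_n^+|^{p+1}\le C\big(\delta^{p-1}E_n+\delta^{-4/3}E_n^{5/3}+E_n^{(p+1)/2}\big),
\]
so the left-hand side is $o(E_n)$. The conclusion thus holds for large $n$, a contradiction.
\end{proof}

\begin{prop}\label{prop:point}
There is $\delta_0>0$, depending only on $F$ and $d$, such that the following holds. Let $u$ solve \eqref{scaled} on $(0,S)$ with a step control that vanishes in a ball $B_r(x_0)\subset\Omega$, $r\le1$.
\begin{enumerate}[label=\roman*)]
\item If $\eps_\lambda\le r^2\le S$ and $\int_0^S\int_{B_r(x_0)}|u|^{p+1}\le M$, then
\[
\int_{S-\ell}^S\int_{B_{r/2}(x_0)}|u|^{p+1}\le C(M,r)\,\ell^{4/(3p+7)}\qquad\text{for }0<\ell\le r^2/2 .
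\]
\item Let $b\ne0$ and $\ell=r^2|b|^{1-p}\le S$. If $\lambda\ge\lambda_2(|b|,r)$ and
\[
\int_{S-\ell}^S\int_{B_r(x_0)}|u-b|^{p+1}\le\delta_0|b|^{p+1}|B_r|\,\ell,
\]
then $u(x_0,S)/b\ge\frac12$.
\end{enumerate}
Apart from their arguments, $C(M,r)$ and $\lambda_2(|b|,r)$ depend only on $F$ and $d$.
\end{prop}

\begin{proof}
Let $v(x,t)=b^{-1}u(x_0+rx,S+r^2|b|^{1-p}t)$. If $\eps_{\lambda b}\le r^2$, then $(v,\lambda b,\eps_{\lambda b}/r^2,1)$ is admissible. Part i) follows from \eqref{higher} with $b=m=1$ and H\"older's inequality.

In ii), take $\lambda$ so large that also $|\lambda b|\ge\lambda_1$. The number $E_0=\mathcal E_1(v,1)$ is at most $C(\delta_0+\delta_0^{2/(p+1)})$. Choose $\delta_0$ so that $E_0\le\delta_1$ and $2C_1E_0^{1/2}\le\frac12$. Iterating Lemma \ref{lem:decay} from $v_0=v$ and $m_0=1$, we obtain $v_{n+1}=v_n^+$ and numbers $m_n$ with
\[
\int_{Q_1}|v_n-m_n|^2\le4^{-n}E_0,\qquad|m_{n+1}-m_n|\le2^{-n}C_1E_0^{1/2}.
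\]
The second bound keeps $m_n$ in $[\frac12,\frac32]$, so the iteration never stops. By the continuity in Theorem \ref{thm:wp}, $v_n\to v(0,0)$ uniformly on $Q_1$. Hence $v(0,0)=\lim m_n\ge\frac12$.
\end{proof}

\subsection{The exact controllability problem}

The condition on the sources $y_1,\dots,y_k\in\Omega\setminus\{x_1,\dots,x_k\}$ is
\begin{equation}\label{det}
\det\begin{pmatrix}\big(G(x_i,y_j)\big)_{i,j}&\mathbf 1\\ \mathbf 1^{\top}&0\end{pmatrix}\ne0,\qquad\mathbf 1=(1,\dots,1)^\top .
\end{equation}

\begin{theorem}[Constant sources]\label{thm:constant}
Assume \textup{[H1]}, and let $x_1,\dots,x_k\in\Omega$ be distinct. Condition \eqref{det} holds on an open subset of $\Omega^k$ of full measure. If it holds, then for every $T>0$, $\varphi_0\in V\cap L^{p+1}(\Omega)$ and $\omega\in\R^k$ there are constants $U_1,\dots,U_k$ such that the solution of \eqref{CH} with $U=\sum_jU_j\delta_{y_j}$ satisfies \eqref{goal}. Moreover,
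\[
\max_j|U_j|\le C\big(1+|\omega|+|\bar\varphi_0|+T^{-1/(p-1)}\big)^p,
\]
where $C$ depends only on $F$, $\Omega$ and the points.
\end{theorem}

\begin{proof}
The determinant is real analytic on the connected set $(\Omega\setminus\{x_1,\dots,x_k\})^k$. Let each $y_j$ be close to $x_j$. Then the matrix $\mathbf G=(G(x_i,y_j))$ has large positive diagonal entries and bounded other entries, so $\mu\cdot\mathbf G\mu>0$ for $\mu\ne0$. If $\mathbf G\mu+\kappa\mathbf 1=0$ and $\mathbf 1\cdot\mu=0$, then $\mu\cdot\mathbf G\mu=0$, whence $\mu=0$ and $\kappa=0$. So the determinant is not identically zero, and the first assertion follows.

Assume \eqref{det}. For $\xi\in[-1,1]^k$ there is a unique function
\[
h_\xi=\sum_j\mu_j(\xi)G_{y_j}+\kappa(\xi)\qquad\text{with}\quad\sum_j\mu_j(\xi)=0,\quad h_\xi(x_i)=\xi_i\ \ (1\le i\le k),
\]
and it is linear in $\xi$. Put $z_\xi=\beta^{-1}(h_\xi)$. As $h_\xi\in L^{p^*}(\Omega)$, the map $\xi\mapsto z_\xi$ is continuous into $L^{p+1}(\Omega)$. Fix $r\le1$ such that $\bar B_r(x_i)\subset\Omega\setminus\{y_1,\dots,y_k\}$ for all $i$ and
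\begin{equation}\label{near}
2^p|z_\xi-\xi_i|^{p+1}\le\delta_0/2\quad\text{on }B_r(x_i)\text{ whenever }|\xi_i|=1 .
\end{equation}

Use \eqref{scale} with $t_0=0$ and $\lambda\ge|\bar\varphi_0|$, so that $|\bar u(0)|\le1$. Let $S=T/\eps$, and apply the constant control
\[
\hat U_\xi=\sum_j\Big(\mu_j(\xi)+\frac{|\Omega|\,(\bar z_\xi-\bar u(0))}{kS}\Big)\delta_{y_j}.
\]
Then
\begin{equation}\label{mass}
|\bar u(s)-\bar z_\xi|\le C(S-s)/S,\qquad\|\mathcal R(z_\xi)\|\le C/S .
\end{equation}

Let $\alpha\in(0,1)$. We apply Lemma \ref{lem:stab} with $z=e^{\nu\Delta}z_\xi$. This function has the same mean as $z_\xi$ and tends to it in $L^{p+1}(\Omega)$ as $\nu\to0$, uniformly in $\xi$. Take first $\nu$ small, and then $\lambda$ and $S$ larger than a constant depending on $\alpha$. By \eqref{mass}, we can arrange that $\|z-z_\xi\|_{p+1}\le\alpha$ and that the right-hand side of \eqref{stab} is at most $\alpha$ on $(S-1-\alpha^{-1},S)$. On this interval, $Y=\|u-z\|_{-1}^2$ satisfies $Y'+cY^{(p+1)/2}\le\alpha$. Whatever its initial value, it follows that
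\[
Y(S-1)\le C\big(\alpha^{2/(p-1)}+\alpha^{2/(p+1)}\big).
\]
Integrating \eqref{stab} over $(S-1,S)$, we get
\[
\int_{S-1}^S\|u-z_\xi\|_{p+1}^{p+1}\le C\alpha^{2/(p+1)} .
\]
Fix $\alpha$ so small that $2^p$ times this bound is at most $\frac12\delta_0|B_r|r^2$. By \eqref{near} and Proposition \ref{prop:point} ii) with $b=\xi_i$, there is $C_2$, independent of $\xi,T,\varphi_0$, such that for $\lambda,S\ge C_2$,
\[
\xi_i\,u(x_i,S)\ge\tfrac12\qquad\text{whenever }|\xi_i|=1 .
\]

Take $\lambda=C(1+|\omega|+|\bar\varphi_0|+T^{-1/(p-1)})$ with $C$ large. Then $\lambda,S\ge C_2$ and $\omega/\lambda\in[-\frac12,\frac12]^k$. The map $\xi\mapsto(u(x_i,S))_i$ is continuous by Theorem \ref{thm:wp}. By the Poincar\'e--Miranda theorem it takes the value $\omega/\lambda$, which is \eqref{goal}. The bound follows from $U=a\lambda^p\hat U_\xi$.
\end{proof}

\begin{remark}
With $m<k$ fixed sources of constant intensity, the reachable targets form a locally Lipschitz image of $\R^m$, by Theorem \ref{thm:wp}. This is a null set in $\R^k$, so the number $k$ is optimal.
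\end{remark}

\begin{remark}
Let $O\subset\Omega$ be open and nonempty, and choose $y_1,\dots,y_k\in O$ satisfying \eqref{det}. Replace each $\delta_{y_j}$ by the normalised indicator function of a small ball around $y_j$, and $G_{y_j}$ by the image of that function under $\N$. The determinant remains nonzero by continuity, and the proof is unchanged. Under [H1], the distributed problem of \cite{DK} is thus solved exactly, by a control that does not depend on time.
\end{remark}

\section{Exact controllability with a single pointwise control}

\textbf{Problem statement:} We keep [H1], fix any $y\in\Omega$, and write $\Omega_y=\Omega\setminus\{y\}$. For $x_1,\dots,x_k\in\Omega_y$, we look for one scalar function $U_1(t)$ such that the control $U=U_1(t)\delta_y$ achieves \eqref{goal}.

\subsection{The porous medium problem}

We use three classical facts about nonnegative continuous weak solutions $w$ of $w'=\Delta w^p$.
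\begin{itemize}
\item A locally uniformly bounded family of solutions is locally equicontinuous \cite{DF}, \cite[Chapter 7]{Va}.
\item (Intrinsic Harnack inequality \cite{DiB}.) There are $c_H,C_H>0$, depending only on $p$ and $d$, such that if $w$ is a solution in a neighbourhood of $\bar B_{4\varrho}(x)\times\R$ and $w(x,s)>0$, then
\begin{equation}\label{harnack}
w(x,s)\le C_H\inf_{B_\varrho(x)}w\big(\cdot,\,s+c_H\varrho^2w(x,s)^{1-p}\big).
\end{equation}
\item (Comparison \cite[Chapters 5 and 6]{Va}.) A continuous weak supersolution that dominates $w$ on the parabolic boundary of a bounded cylinder dominates $w$ in that cylinder.
\end{itemize}

\begin{lemma}\label{lem:W}
Problem \eqref{pme} with $\hat U=\delta_y$ and zero initial value has a unique solution $W$ on every interval $(0,S)$. Extended by zero to $s<0$, it is a nonnegative continuous weak solution of $W'=\Delta W^p$ in $\Omega_y\times\R$ and satisfies \eqref{harnack} there. It is nondecreasing in $s$, and $W^p(\cdot,s)$ is subharmonic in $\Omega_y$ for every $s$.
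\end{lemma}

\begin{proof}
Uniqueness follows from Lemma \ref{lem:stab}. Let $j_n\ge0$ be smooth, radial about $y$ and supported in $B_{1/n}(y)$, with integral one. Consider
\[
W_n'=\Delta W_n^p+j_n,\qquad\partial_{\mathbf n}W_n=0,\qquad W_n(0)=1/n .
\]
The functions $1/n$ and $1/n+s\|j_n\|_\infty$ are a subsolution and a supersolution. The problem is therefore uniformly parabolic on bounded time intervals and has a unique classical solution. Comparing $W_n(\cdot+h)$ with $W_n$ gives $W_n'\ge0$.

We have $\N j_n\to G_y$ in $H$. Identity \eqref{energy}, without the gradient term and with $F(w)=|w|^{p+1}/(p+1)$, bounds $W_n$ in $L^\infty(0,S;L^{p+1}(\Omega))\cap H^1(0,S;V')$. Lemma \ref{lem:stab} with $u=W_n$ and $z=W_l$ shows that $(W_n)$ is a Cauchy sequence in $L^{p+1}(\Omega\times(0,S))$. Its limit $W$ solves \eqref{pme}. In particular, $W^p-G_y\in L^2(0,S;V)$.

Extend $W_n$ by $1/n$ to $s<0$. Outside $\bar B_{1/n}(y)$ it solves the homogeneous equation for all times, and $\Delta W_n^p=W_n'\ge0$. By the mean value inequality and the $L^{p+1}$ bound, the $W_n$ are locally uniformly bounded in $\Omega_y\times\R$. They therefore converge locally uniformly there, and the remaining properties pass to the limit.
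\end{proof}

\begin{definition}
The \emph{arrival time} at $x\in\Omega_y$ is $\tau_y(x)=\inf\{s:W(x,s)>0\}\in[0,\infty]$. The function $\tau_y$ depends only on $\Omega$, $p$ and $y$.
\end{definition}

By continuity and monotonicity, $W(x,s)>0$ if and only if $s>\tau_y(x)$, and $\tau_y$ is upper semicontinuous. For the Cauchy problem, the regularity of the arrival time was studied by Caffarelli and Friedman \cite{CF}. We prove what we need in the present setting by means of the classical waiting time barrier.

\begin{lemma}\label{lem:barrier}
Let $x_0\in\Omega_y$, $s_0\ge0$ and $\kappa=2/(p-1)$. If $W(x,s_0)\le C|x-x_0|^\kappa$ for $x$ near $x_0$, then $W$ vanishes in a neighbourhood of $(x_0,s_0)$.
\end{lemma}

\begin{proof}
Fix a ball $\bar B_R(x_0)\subset\Omega_y$. By monotonicity and continuity, there is $M>0$ such that $W\le M|x-x_0|^\kappa$ on $\bar B_R(x_0)\times(-\infty,s_0]$ and on $\partial B_R(x_0)\times(-\infty,s_0+1]$. Let $g$ solve
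\[
g'=p\kappa(p\kappa+d-2)\,g^p,\qquad g(0)=2^\kappa M,
\]
on an interval $[0,\delta]$ with $0<\delta\le1$.

Suppose that $W(\cdot,s_1)=0$ on $B_{2r}(x_0)$, where $s_1\le s_0$ and $2r\le R$. Since $p\kappa-2=\kappa$, the function
\[
g(s-s_1)\,\big(|x-x_0|-r\big)_+^{\kappa}
\]
is a supersolution in $B_R(x_0)\times(s_1,s_1+\delta)$. It dominates $W$ on the parabolic boundary, because $|x-x_0|-r\ge\frac12|x-x_0|$ outside $B_{2r}(x_0)$. Hence $W=0$ on $B_r(x_0)\times(-\infty,s_1+\delta]$. The number $\delta$ does not depend on $r$ or $s_1$. Starting from $s_1=0$, we get past $s_0$ in finitely many steps.
\end{proof}

\begin{prop}\label{prop:tau}
The arrival time has the following properties.
\begin{enumerate}[label=\roman*)]
\item It is finite, positive and continuous on $\Omega_y$.
\item Each of its level sets has Lebesgue measure zero.
\item If $x,x'\in\Omega_y$ and $|x-y|<\min\big(|x'-y|,\operatorname{dist}(y,\partial\Omega)\big)$, then $\tau_y(x)<\tau_y(x')$.
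\end{enumerate}
\end{prop}

\begin{proof}
Proof of i). The set $\{\tau_y<\infty\}$ is open. It is nonempty because $\int_\Omega W(\cdot,s)=s$, and it is relatively closed in $\Omega_y$ by \eqref{harnack}. As $\Omega_y$ is connected, $\tau_y$ is finite. Lemma \ref{lem:barrier} with $s_0=0$ gives $\tau_y>0$.

It remains to prove lower semicontinuity. Let $0\le s_0<\tau_y(x_0)$, and let $x$ be close to $x_0$ with $W(x,s_0)>0$. Inequality \eqref{harnack} with $\varrho=2|x-x_0|$ gives
\[
s_0+4c_H|x-x_0|^2W(x,s_0)^{1-p}>\tau_y(x_0).
\]
Thus $W(x,s_0)\le C|x-x_0|^{2/(p-1)}$ near $x_0$. By Lemma \ref{lem:barrier}, $\tau_y>s_0$ near $x_0$.

Proof of ii). Suppose that $Z=\{\tau_y=s_0\}$ has positive measure, and let $x_0\in Z$ be a point of density one. Put $M(\varrho)=\max_{\bar B_\varrho(x_0)}W^p(\cdot,s_0)$. The function $W^p(\cdot,s_0)$ is subharmonic and vanishes on $Z$. By the mean value inequality,
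\[
M(\varrho)\le\frac{|B_{2\varrho}(x_0)\setminus Z|}{|B_\varrho|}\,M(2\varrho),
\]
and the ratio tends to zero with $\varrho$. Hence $M(\varrho)=O(\varrho^n)$ for every $n$. Lemma \ref{lem:barrier} gives $\tau_y(x_0)>s_0$, a contradiction.

Proof of iii). Let $B$ be the ball with centre $y$ and radius $R=\operatorname{dist}(y,\partial\Omega)$. Let $W^B_n$, $W^B$ and $\tau^B$ be the above objects for the domain $B$. They are radial. Integrating the equation of $W_n^B$ over $B\setminus B_\varrho(y)$, with $1/n<\varrho<R$, gives
\[
-|\partial B_\varrho|\,\partial_\varrho(W_n^B)^p=\int_{B\setminus B_\varrho(y)}(W_n^B)'\ge0 .
\]
So $\tau^B$ is a nondecreasing function of the radius. By ii), it is strictly increasing.

Choose $\varrho$ with $|x-y|<\varrho<\min(|x'-y|,R)$, and let $s_*$ be the value of $\tau^B$ at radius $\varrho$. For $s\le s_*$, the function $W^B$ vanishes outside $B_\varrho(y)$. Its extension $z$ by zero therefore satisfies
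\[
\frac d{ds}\int_\Omega z\psi=\int_\Omega z^p\Delta\psi+\psi(y)\qquad\text{for all smooth }\psi\in H^2_N .
\]
The Green functions of $B$ and $\Omega$ with pole $y$ differ by a smooth function in $B$, so $z^p-G_y\in L^2(0,s_*;V)$. Hence $z$ solves \eqref{pme} in $\Omega$, and $z=W$ on $[0,s_*]$ by uniqueness. It follows that $W(x,s_*)>0=W(x',s_*)$, that is, $\tau_y(x)<s_*\le\tau_y(x')$.
\end{proof}

\subsection{The exact controllability problem with one source}

\begin{theorem}[One source]\label{thm:single}
Assume \textup{[H1]}. Let $y\in\Omega$ and $x_1,\dots,x_k\in\Omega_y$ satisfy
\begin{equation}\label{sep}
\tau_y(x_i)\ne\tau_y(x_j)\qquad\text{for }i\ne j .
\end{equation}
Then for every $T>0$, $\varphi_0\in V\cap L^{p+1}(\Omega)$ and $\omega\in\R^k$ there is a function $U_1$ such that the solution of \eqref{CH} with $U=U_1(t)\delta_y$ satisfies \eqref{goal}. The function $U_1$ is constant on each of $k$ consecutive intervals ending at $T$ and vanishes before them. With $\Lambda=1+|\omega|+\|\varphi_0\|_*+T^{-1/(p-1)}$,
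\[
\|U_1\|_{L^1(0,T)}\le C\Lambda,\qquad\|U_1\|_{L^\infty(0,T)}\le C\Lambda^p,
\]
where $C$ depends only on $F$, $\Omega$ and the points.
\end{theorem}

\begin{proof}
Steps 1 to 4 concern the rescaled system \eqref{scaled}. None of the choices made in them depends on $T$, $\varphi_0$ or $\omega$.

\emph{Step 1: the pulses.} Relabel the points and choose numbers $\tau_i$ so that
\[
\tau_1>\tau_y(x_1)>\tau_2>\tau_y(x_2)>\dots>\tau_k>\tau_y(x_k).
\]
Put $b_i=W(x_i,\tau_i)>0$. Since $W$ and $\tau_y$ are continuous, there is $r\le\frac12$ such that $4r^2\le\tau_1$ and, for all $i$, we have $\bar B_{2r}(x_i)\subset\Omega_y$, $r^2b_i^{1-p}\le\tau_i$ and
\begin{align}
W&=0&&\text{on }B_{2r}(x_i)\times[0,\tau_l]\quad\text{for }l>i,\label{Wzero}\\
2^p|W/b_i-1|^{p+1}&\le\delta_0/4&&\text{on }B_r(x_i)\times[\tau_i-r^2b_i^{1-p},\tau_i].\label{Wflat}
\end{align}
Let $A_1=1$. The amplitudes $A_2,\dots,A_k\ge1$ will be chosen in Step 3. Put
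\[
s_0=0,\qquad s_l=s_{l-1}+\tau_lA_l^{1-p},\qquad I_l=(s_{l-1},s_l).
\]
For $\xi\in[-1,1]^k$, let $u$ be a solution of \eqref{scaled} on $(0,s_k)$ with the control
\[
\hat U_\xi=\beta(\xi_lA_l)\,\delta_y\quad\text{on }I_l,\qquad 1\le l\le k .
\]
By homogeneity, the solution of \eqref{pme} on $I_l$ that has this control and vanishes at time $s_{l-1}$ is
\[
z_l(x,s)=\xi_lA_l\,W\big(x,|\xi_lA_l|^{p-1}(s-s_{l-1})\big).
\]
The time argument of $W$ stays in $[0,\tau_l]$. Hence, by \eqref{Wzero},
\begin{equation}\label{zl}
\|z_l(s)\|_{p+1}+\|z_l(s)\|_*\le C_3A_l\ \text{ on }\bar I_l,\qquad z_l=0\ \text{ on }B_{2r}(x_i)\times I_l\ \text{ for }i<l,
\end{equation}
with $C_3$ independent of $\xi$ and of the amplitudes.

\emph{Step 2: the error during one pulse.} We claim that there is $C_0$, independent of $\xi$ and of the amplitudes, with the following property. If $D>0$, $\|u(s_{l-1})\|_*\le D$, and $\lambda$ exceeds a threshold depending on $A_l$ and $D$, then
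\begin{equation}\label{pulse}
\|u(s_l)-z_l(s_l)\|_*^2+\int_{I_l}\|u-z_l\|_{p+1}^{p+1}\le\Theta(D):=C_0\big(D^2+D^{p+1}\big).
\end{equation}
To see this, apply Lemma \ref{lem:stab} on $I_l$ with $z=e^{\nu\Delta}z_l$. The mean of $u-z$ is constant and at most $D$ in absolute value. By \eqref{zl}, the integral over $I_l$ of the first two terms on the right of \eqref{stab} is at most
\[
C|I_l|\big(D^2A_l^{p-1}+D^{p+1}\big)\le C\tau_1\big(D^2+D^{p+1}\big).
\]
As $\nu\to0$, we have $e^{\nu\Delta}W\to W$ in $L^{p+1}(\Omega\times(0,\tau_1))\cap H^1(0,\tau_1;V')$. A change of the time variable then shows that, for fixed $A_l$, the quantities
\[
\int_{I_l}\|\mathcal R(z)\|_{p^*}^{p^*},\qquad\int_{I_l}\|z-z_l\|_{p+1}^{p+1},\qquad\sup_{I_l}\|z-z_l\|_*^2
\]
tend to zero uniformly in $\xi$. Indeed, each is at most $|\xi_lA_l|^2$ times the corresponding quantity for $W$ on $(0,\tau_1)$. Fix $\nu$ so that all three are at most $D^2$. For $\lambda$ large, the integral of the last two terms of \eqref{stab} is also at most $D^2$. Since $z(s_{l-1})=0$, integration of \eqref{stab} gives \eqref{pulse}.

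\emph{Step 3: the amplitudes.} Put
\[
\ell_i=r^2(A_ib_i)^{1-p}\le|I_i|,\qquad E_i=\delta_0(A_ib_i)^{p+1}|B_r|\,\ell_i=\delta_0|B_r|r^2b_i^2A_i^2 .
\]
Choose $D_0>0$ with $2^p\Theta(D_0)\le E_1/4$, and assume from now on that $\|u(0)\|_*\le D_0$. Define $D_l=C_3A_l+\Theta(D_{l-1})^{1/2}$. This number does not depend on $A_{l+1},\dots,A_k$. By \eqref{zl}, \eqref{pulse} and induction, for $\lambda$ large we have
\[
\|u(s_l)\|_*\le D_l,\qquad\int_{I_l}\|u\|_{p+1}^{p+1}\le2^p\Theta(D_{l-1})+CA_l^2 .
\]
For $i<l$, the function $z_l$ vanishes on $B_{2r}(x_i)$, so the integral of $|u|^{p+1}$ over $B_{2r}(x_i)\times I_l$ is at most $\Theta(D_{l-1})$. Consequently
\[
\int_0^{s_l}\int_{B_{2r}(x_i)}|u|^{p+1}\le M_{l-1}\qquad(i<l),
\]
where $M_{l-1}$ depends on $A_1,\dots,A_{l-1}$ but \emph{not on $A_l$}. Apply Proposition \ref{prop:point} i) with radius $2r$ and $S=s_l\ge\tau_1\ge4r^2$. If $|I_l|\le2r^2$, it gives
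\[
\int_{I_l}\int_{B_r(x_i)}|u|^{p+1}\le C(M_{l-1},2r)\,|I_l|^{4/(3p+7)}\qquad(i<l).
\]
As $A_l\to\infty$, we have $|I_l|\to0$ and $E_l\to\infty$. We can therefore choose $A_2,\dots,A_k$ successively so large that $|I_l|\le2r^2$ for $l\ge2$ and, for all sufficiently large $\lambda$ and all $\xi$,
\begin{equation}\label{choice}
2^p\Theta(D_{l-1})\le\frac{E_l}4\quad(1\le l\le k),\qquad
\int_{I_l}\int_{B_r(x_i)}\big(|u|+A_ib_i\big)^{p+1}\le\frac{E_i}{2k}\quad(1\le i<l\le k).
\end{equation}
The amplitudes are now fixed, and they do not depend on $\lambda$.

\emph{Step 4: the signs at the final time.} Suppose that $|\xi_i|=1$, and put $b=\xi_iA_ib_i$. By \eqref{Wflat}, \eqref{pulse} and \eqref{choice},
\[
\int_{s_i-\ell_i}^{s_i}\int_{B_r(x_i)}|u-b|^{p+1}\le2^p\Theta(D_{i-1})+2^p\int_{s_i-\ell_i}^{s_i}\int_{B_r(x_i)}|z_i-b|^{p+1}\le\frac{E_i}2 .
\]
Up to finitely many points, the interval $(s_k-\ell_i,s_k)$ is covered by $(s_i-\ell_i,s_i)$ and the intervals $I_l$ with $l>i$. The second part of \eqref{choice} now gives
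\[
\int_{s_k-\ell_i}^{s_k}\int_{B_r(x_i)}|u-b|^{p+1}\le E_i=\delta_0|b|^{p+1}|B_r|\,\ell_i .
\]
By Proposition \ref{prop:point} ii), there is $\lambda_3$ such that, for $\lambda\ge\lambda_3$ and $\|u(0)\|_*\le D_0$,
\begin{equation}\label{signs}
\xi_i\,u(x_i,s_k)\ge\tfrac12A_ib_i\ge\kappa_0:=\tfrac12\min_jb_j\qquad\text{whenever }|\xi_i|=1 .
\end{equation}

\emph{Step 5: conclusion.} Let $\lambda=C_4\Lambda$ and $t_0=T-\eps_\lambda s_k$, and apply no control on $(0,t_0)$. If $C_4$ is large, then $\lambda\ge\lambda_3$, $t_0\ge0$ and $|\omega|\le\kappa_0\lambda$. By \eqref{free}, we also have $\|\varphi(t_0)/\lambda\|_*\le D_0$. On $(t_0,T)$, use the control corresponding to $\hat U_\xi$ under \eqref{scale}, namely
\[
U_1=a\lambda^p\beta(\xi_lA_l)\quad\text{on }t_0+\eps_\lambda I_l,\qquad1\le l\le k .
\]
The map $\xi\mapsto(\varphi(x_i,T)/\lambda)_i=(u(x_i,s_k))_i$ is continuous by Theorem \ref{thm:wp}. By \eqref{signs} and the Poincar\'e--Miranda theorem, it takes the value $\omega/\lambda$. This is \eqref{goal}. Finally, $\|U_1\|_{L^\infty}\le a\lambda^p\max_lA_l^p$ and $\|U_1\|_{L^1}\le\lambda\sum_lA_l\tau_l$.
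\end{proof}

\begin{coro}\label{cor:single}
Assume \textup{[H1]}, and let $y\in\Omega$ and $k\ge1$ be arbitrary.
\begin{enumerate}[label=\roman*)]
\item The conclusion of Theorem \ref{thm:single} holds for all $(x_1,\dots,x_k)$ in an open subset of $\Omega^k$ of full measure.
\item It holds if the distances $|x_i-y|$ are positive and distinct, and all but at most one of them are less than $\operatorname{dist}(y,\partial\Omega)$.
\item If $\Omega$ is a ball with centre $y$ and $x_1,\dots,x_k\in\Omega_y$, it holds if and only if the distances $|x_i-y|$ are distinct.
\end{enumerate}
\end{coro}

\begin{proof}
By Proposition \ref{prop:tau} i), condition \eqref{sep} defines an open set. By Proposition \ref{prop:tau} ii) and Fubini's theorem, this set has full measure. Part ii) and the sufficiency in iii) follow from Proposition \ref{prop:tau} iii). For the necessity, take $\varphi_0=0$. By uniqueness the solution is radial for every $U_1$, so it has equal values at points equidistant from $y$.
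\end{proof}

\begin{remark}
The same symmetry argument applies to the linearised system with a constant coefficient. Some condition on the points is therefore also needed in the last theorem of \cite{DK}, which is stated for arbitrary disjoint sets of sources and observation points.
\end{remark}

\begin{remark}
We do not know whether every configuration $x_1,\dots,x_k$ satisfies \eqref{sep} for some $y$. Theorem \ref{thm:constant} covers all configurations, at the price of $k$ sources. Both constructions use large values of $\varphi$, so they do not apply to singular potentials.
\end{remark}

\section{Exact controllability for potentials with derivative of linear growth}

\textbf{Problem statement:} Fix $T>0$, distinct $x_1,\dots,x_k\in\Omega$ and a nonempty open set $O\subset\Omega$. We want to achieve \eqref{goal} with point sources in $O$ when [H1] is replaced by:
\begin{enumerate}[leftmargin=3em]
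\item[\textbf{[H2]}] $F\in C^1(\R)$ and $|f(w)|\le C(1+|w|)$ for all $w\in\R$.
\end{enumerate}
This class contains the potentials used in \cite{DK}, for which $f(w)/w$ is bounded. Solutions are now weak solutions in
\[
\mathcal W=L^2(0,T;H^2_N)\cap H^1(0,T;(H^2_N)')\subset C([0,T];H),
\]
with test functions in $H^2_N$. They are unique if $f$ is globally Lipschitz. We follow the linearisation scheme of \cite{FPZ,DR,DK}, and add a compactness argument that selects finitely many sources for all the linearised systems at once.

\subsection{The linear problem}

Let $\mathcal B=\{b\in L^\infty(Q):\|b\|_{L^\infty(Q)}\le M\}$, which is a compact metric space for the weak$^*$ topology. For $b\in\mathcal B$, $\psi_0\in H$ and $g\in L^\infty(0,T;(H^2_N)')$, the problem
\begin{equation}\label{linear}
\psi'+\Delta^2\psi-\Delta(b\psi)=g,\qquad\psi(0)=\psi_0,
\end{equation}
has a unique solution in $\mathcal W$, by Lions' theorem. By Duhamel's formula and \eqref{smooth}, $\psi\in C((0,T];X)$. The norms $\|\psi\|_{\mathcal W}$ and $\|\psi(T)\|_X$ are bounded uniformly for $b\in\mathcal B$ and bounded data. The embeddings $\mathcal W\subset L^2(Q)$ and $X\subset C(\bar\Omega)$ are compact, so we can pass to the limit in the product $b\psi$. For fixed $\psi_0$ this gives
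\begin{equation}\label{weakcont}
b_n\overset{*}{\rightharpoonup}b,\quad g_n\overset{*}{\rightharpoonup}g\quad\Longrightarrow\quad\psi_n\to\psi\text{ in }L^2(Q),\quad\psi_n(T)\to\psi(T)\text{ in }C(\bar\Omega).
\end{equation}
For $\psi_0=0$, write $L_bg=(\psi(x_i,T))_i$. Let $\mathcal U$ be the linear span of the controls $\chi_J(t)\delta_y$, where $J\subset(0,T)$ is an interval and $y\in O\setminus\{x_1,\dots,x_k\}$.

We use the unique continuation theorem of Saut and Scheurer \cite[Theorem 3.2]{SS}, in the form employed in \cite{DR,DK}: if $b\in L^\infty(Q)$, and $q\in L^2_{\rm loc}(0,T;H^4(\Omega))$ solves $-q'+\Delta^2q-b\Delta q=0$ in $Q$ and vanishes on $O\times(0,T)$, then $q=0$.

\begin{lemma}\label{lem:onto}
There is a finite-dimensional subspace $\mathcal U_0\subset\mathcal U$ such that $L_b(\mathcal U_0)=\R^k$ for all $b\in\mathcal B$. There are right inverses $R_b:\R^k\to\mathcal U_0$ that depend continuously on $b\in\mathcal B$.
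\end{lemma}

\begin{proof}
Fix $b$, and suppose that $\eta\in\R^k$ is orthogonal to $L_b(\mathcal U)$. Put $q_T=\sum_i\eta_i\delta_{x_i}\in X'$. By \eqref{smooth} and the bound $\|e^{-t\Delta^2}\|_{H\to H^2_N}\le Ct^{-1/2}$, the Volterra equation
\[
q(t)=e^{-(T-t)\Delta^2}q_T+\int_t^Te^{-(s-t)\Delta^2}\,b(s)\Delta q(s)\,ds
\]
has a solution with $\|q(t)\|_{H^2}\le C(T-t)^{-15/16}$. Thus $b\Delta q\in L^1(0,T;H)\cap L^2_{\rm loc}([0,T);H)$. It follows that $q(t)\to q_T$ in $X'$ as $t\to T$. By maximal regularity, $q\in L^2_{\rm loc}([0,T);H^4(\Omega))$ is a strong solution of $-q'+\Delta^2q-b\Delta q=0$.

Let $\psi$ solve \eqref{linear} with $\psi_0=0$ and $g=\chi_J\delta_y$. Then $\frac d{dt}(\psi,q)=\chi_J(t)q(y,t)$, and so
\[
\int_Jq(y,t)\,dt=\eta\cdot L_bg=0 .
\]
As $J$ and $y$ are arbitrary, $q$ vanishes on $O\times(0,T)$. By unique continuation $q=0$, whence $q_T=0$ and $\eta=0$.

Each $L_b$ therefore maps some $k$-dimensional subspace of $\mathcal U$ onto $\R^k$. By \eqref{weakcont}, the same subspace works for all coefficients in a neighbourhood of $b$. Finitely many such neighbourhoods cover $\mathcal B$, and we let $\mathcal U_0$ be the sum of the corresponding subspaces. Fix an inner product on $\mathcal U_0$, restrict $L_b$ to $\mathcal U_0$, and put $R_b=L_b^*(L_bL_b^*)^{-1}$.
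\end{proof}

\subsection{The nonlinear problem}

\begin{theorem}[Linear growth]\label{thm:linear}
Assume \textup{[H2]}. There is a finite-dimensional space $\mathcal U_0$ of step controls of the form \eqref{dirac}, with all $y_j\in O$, such that the following holds. For every $\varphi_0\in H$ and $\omega\in\R^k$ there are $U\in\mathcal U_0$ and a corresponding solution of \eqref{CH} that satisfies \eqref{goal}. The same is true with a finite-dimensional subspace of $L^2(O\times(0,T))$ in place of $\mathcal U_0$.
\end{theorem}

\begin{proof}
Write $f(w)=\alpha(w)w+\pi(w)$, where
\[
\alpha(w)=\frac{wf(w)}{1+w^2},\qquad\pi(w)=\frac{f(w)}{1+w^2}.
\]
Both functions are continuous and bounded. Apply Lemma \ref{lem:onto} with $M=\sup|\alpha|$. For $z\in L^2(Q)$, let $b=\alpha(z)$, and let $\psi^z$ solve \eqref{linear} with $\psi_0=\varphi_0$ and $g=\Delta\pi(z)$. Put
\[
U^z=R_b\big(\omega-(\psi^z(x_i,T))_i\big).
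\]
Let $\Gamma(z)$ solve \eqref{linear} with $\psi_0=\varphi_0$ and $g=\Delta\pi(z)+U^z$. By linearity, $\Gamma(z)$ satisfies \eqref{goal}.

The map $\Gamma:L^2(Q)\to L^2(Q)$ is continuous by \eqref{weakcont} and Lemma \ref{lem:onto}. The operators $R_b$ are uniformly bounded, because $\mathcal B$ is compact. Hence the range of $\Gamma$ is bounded in $\mathcal W$ and relatively compact in $L^2(Q)$. Schauder's theorem gives a fixed point, which is the required solution.

For the last assertion, replace the generators $\chi_J\delta_y$ of $\mathcal U$ by the functions $\chi_J(t)\chi_B(x)$, where $B\subset O$ is a ball. The proofs of the lemma and of the theorem are unchanged.
\end{proof}

\end{document}
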